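# Climb: Nonsmooth Convex Optimization with Untrusted Subgradients and Inexact Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce Climb, a procedure for minimizing a nonsmooth convex function whose values are known only to within $\delta$. Subgradients come from $m$ workers, of which only one, possibly a different one in each round, need be honest. With values alone, polynomially many queries are known to suffice only if $\delta$ vanishes with the dimension. We show that untrusted subgradients remove this dependence. Up to logarithmic factors, accuracy $\varepsilon$ is attainable in every dimension with polynomially many queries if and only if $\delta\lesssim\varepsilon/\min\{m,\varepsilon^{-2}\}$. Past this threshold the cost grows exponentially. For fixed $m$, we need only $\tilde O(\varepsilon^{-2})$ queries, as with a trusted first-order oracle. The main idea is to rank suspects by how much they *increase* the loss.

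## 1. Introduction

Learning systems often have two kinds of information about an objective. Validation scores can be trusted, but they are coarse. Gradients are far more informative, but they may come from faulty machines or dishonest participants.

Neither is enough alone. Gradients can be made useless by a dishonest majority. For values, consider a $1$-Lipschitz convex function on the unit ball of $\mathbb R^d$, evaluated with error $\delta$. Reaching accuracy $\varepsilon$ with polynomially many evaluations requires $\delta\lesssim\max\{\varepsilon/d,\varepsilon^2/\sqrt d\}$, up to logarithms (Risteski & Li, 2016). This leads to our question:

*If each round also supplies $m$ vectors, one of which is a subgradient, how precise must the values be?*

For smooth losses, Zeno (Xie et al., 2019) combines the two sources. It treats every gradient as a suspect and scores it by the decrease in validation loss minus a magnitude penalty. Without smoothness this test fails, because an honest subgradient need not decrease the loss. One can instead follow all $m^{O(\varepsilon^{-2})}$ possible runs of the subgradient method. We know of no earlier method whose cost and inverse precision are both polynomial and dimension-free, even for $m=2$.

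Our approach applies Zeno's score to the negated loss. By convexity, a step up along an honest subgradient gains at least what it promises. The server therefore climbs for as long as some worker can improve the score. When none can, the honest vector must be close to a vector that the server already holds. The server uses this information to descend.

We make the following contributions.

- **Few workers.** Precision $\delta=\tilde\Theta(\varepsilon/m)$ suffices, with $\tilde O(m/\varepsilon^2)$ rounds. This result bounds queries and not running time.
- **Any number of workers.** Precision $\delta=\Theta(\varepsilon^3)$ suffices for a deterministic polynomial-time algorithm.
- **A matching threshold.** In the worst case, $2^{\Omega(\min\{m,\varepsilon^{-2}\}\delta/\varepsilon)}$ evaluations are needed, however many rounds are used.
- **Unreliable oracles.** For a single subgradient oracle that is correct with probability $p\le1/2$, the threshold is $\tilde\Theta(\max\{p\varepsilon,\varepsilon^3\})$.

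## 2. Related Work

Minimization from inexact values is known as approximately convex optimization. Belloni et al. (2015) tolerate error $\varepsilon/d$. Singer & Vondrák (2015) prove exponential lower bounds, and Risteski & Li (2016) obtain the threshold quoted above. Loginov et al. (2026) study admissible noise under higher-order smoothness.

Byzantine-tolerant optimization usually assumes an honest majority (Blanchard et al., 2017; Alistarh et al., 2018). Zeno drops this assumption and lets the faulty set change between rounds. We take both this failure model and the form of our score from it. Charikar et al. (2017) and Diakonikolas et al. (2023) handle mostly corrupted data by returning a list of solutions, under statistical assumptions that we do not make.

Line-search methods can use gradients that are accurate only with some probability (Cartis & Scheinberg, 2018), also when values are inexact (Berahas et al., 2021). Like Zeno, these analyses need smoothness. Inexact first-order oracles cover nonsmooth problems, but require every answer to be nearly correct (Devolder et al., 2014).

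Our question lies between these lines of work, and we have not seen it posed in this form. Randomized smoothing does not answer it, because the resulting smoothness constant grows with $d$.

Several of our tools are classical. With an honest oracle, our inner loop is the DC algorithm, or concave-convex procedure (Pham Dinh & Le Thi, 1997; Yuille & Rangarajan, 2003), applied to a sup-convolution (Lasry & Lions, 1986). Our non-quadratic regularizer resembles the hypentropy of Ghai et al. (2020). Other tools are credited where they are used.

## 3. Model

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. We consider
$$\min_{x\in B}F(x),$$
and write $x^*$ for a minimizer. An *$\varepsilon$-solution* is a point $x\in B$ with $F(x)\le F(x^*)+\varepsilon$. Throughout, $0<\varepsilon\le1/2$ and $m\ge2$.

**Definition 1 (Failure Model).** The server may make two kinds of calls at any $x\in\mathbb R^d$.

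- An *evaluation* returns $\hat F(x)$ with $|\hat F(x)-F(x)|\le\delta$.
- A *round* returns $g_1,\dots,g_m\in B$. At least one of these is *honest*, meaning that it is within distance $\delta$ of $\partial F(x)$. The others are arbitrary, and the honest index may change between rounds.

The adversary knows $F$, the algorithm and the past, but not the server's future coins.

Requiring $g_j\in B$ loses nothing for a $1$-Lipschitz $F$, since the server can project. The changing index does matter. If one fixed worker were always honest, the server could run $m$ separate subgradient methods and compare their outputs.

A small example shows why descent tests fail. Let $F(x)=\max\{x_1,x_2\}$ and $x=0$. The honest vector $(1,0)$ gives no descent and pays a magnitude penalty. A faulty worker that sends $0$ outranks it in every round, so a server that follows the top-ranked vector never moves.

| Notation | Description |
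|---|---|
| $m$ | Number of workers |
| $\varepsilon$, $\delta$ | Target accuracy and oracle precision |
| $\Psi$ | Regularizer of the score |
| $D_\Psi(g,u)$ | $\Psi(g)-\Psi(u)-\langle\nabla\Psi(u),g-u\rangle$ |
| $L$ | $\log(1+2/\varepsilon)$ |
| $c$, $C$ | Positive absolute constants |

## 4. Methodology

A *regularizer* is a differentiable convex function $\Psi:\mathbb R^d\to\mathbb R$ with $\Psi(0)=0$, $\nabla\Psi(0)=0$, and $\|\nabla\Psi\|\le1/2$ on $B$.

**Definition 2 (Ascent Score).** Fix an anchor $x$ and one evaluation $\hat F(x)$. For $g\in B$, let $x[g]=x+\nabla\Psi(g)$ and
$$\mathrm{Score}(g)=\hat F(x[g])-\hat F(x)-\big(\langle g,\nabla\Psi(g)\rangle-\Psi(g)\big).$$

The penalty in parentheses is nonnegative by convexity. For $\Psi(g)=\frac\gamma2\|g\|^2$, the score is
$$\hat F(x+\gamma g)-\hat F(x)-\tfrac\gamma2\|g\|^2,$$
which is Zeno's score for the loss $-F$ and the update $-g$.

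**Algorithm 1: $\mathrm{Climb}(x,\Psi,\tau)$**, with a tolerance function $\tau$.

1. Evaluate $\hat F(x)$. Set $u=0$ and $S=0$.
2. Run a round at $x[u]$ and score the $m$ vectors received.
3. If the best score exceeds $S+\tau(S)$, replace $u$ by that vector and $S$ by its score, and go to step 2.
4. Otherwise return $u$ and the shortlist $J=\{g_j:D_\Psi(g_j,u)\le\tau(S)+3\delta\}$.

The vector $u$ may have come from a faulty worker. This does no harm, because the shortlist always contains an honest vector (Lemma 1).

With the quadratic regularizer, $u$ is close to that vector in Euclidean norm, and can be passed to the subgradient method. This gives the $\varepsilon^3$ guarantee.

Euclidean closeness is more than we need. It is enough for the shortlisted vectors to agree about the points that might be optimal. Let $\mu$ be a distribution on $B$ with mean $\bar x$, and define
$$\Psi_\mu(g)=\mathbb E_{Z\sim\mu}\,\psi(\langle g,Z-\bar x\rangle),\qquad
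\psi(s)=\frac{(\varepsilon+|s|)\log(1+|s|/\varepsilon)-|s|}{16L}.$$
The function $\psi$ has small slope on $[-2,2]$ and has curvature at every scale from $\varepsilon$ to $2$. An online learner chooses $\mu$.

**Algorithm 2: Climb with a learned regularizer.** Let $\alpha=2^{-15}/(mL)$ and $\tau(S)=\alpha(\varepsilon+S)$. For $t=1,\dots,T$:

1. Obtain $\mu_t$, with mean $\bar x_t$, from the learner of Lemma 2.
2. Run $\mathrm{Climb}(\bar x_t,\Psi_{\mu_t},\tau)$ to get $u_t$ and $J_t$. Set $y_t=\bar x_t[u_t]$.
3. Give the learner the loss $\ell_t(z)=\big(\min_{g\in J_t}\langle g,z-y_t\rangle+\varepsilon/2\big)_+$.

Return the $y_t$ with the smallest evaluation.

A point is charged only if *every* shortlisted vector says that it is not much better than $y_t$. Hence $x^*$ is not charged while $y_t$ is far from optimal. We show that the learner is charged $\Omega(\varepsilon)$ in every phase.

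## 5. Theoretical Guarantees

We state the assumption, then the upper and lower bounds, and finally the computational costs. All proofs are in the appendix.

### 5.1. Assumptions

**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz.

A Lipschitz constant $G$ and a radius $R$ are covered by dividing $\varepsilon$ and the value error by $GR$, and the subgradient error by $G$.

### 5.2. Convergence Guarantees

**Theorem 1.** If $\delta\le2^{-17}\varepsilon/(mL)$, then Algorithm 2, with a suitable $T$, deterministically finds an $\varepsilon$-solution. It uses
$$O\big(m\,\varepsilon^{-2}\log^5(m/\varepsilon)\big)$$
rounds and $O(m)$ evaluations per round.

For fixed $m$ and large $d$, this matches, up to logarithms, the $\Omega(\varepsilon^{-2})$ calls needed with an exact and trusted first-order oracle (Nemirovski & Yudin, 1983). The next result has a precision requirement that does not depend on $m$.

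**Theorem 2.** (a) If $\delta\le\varepsilon^3/4096$, a deterministic polynomial-time algorithm finds an $\varepsilon$-solution in $O(\varepsilon^{-4})$ rounds.

(b) If $\delta\le\varepsilon/100$, a randomized algorithm finds one with probability at least $0.9$ in $O(\varepsilon^{-4}m^{C\delta/\varepsilon^3})$ rounds.

Both use $O(m)$ evaluations per round.

Together, these two precision requirements are nearly necessary.

**Theorem 3.** Let $0<\delta<\varepsilon$ and $N_0=\min\{d,\ m-2,\ 1/(16\varepsilon^2)\}$. Consider a randomized algorithm that uses at most $Q$ evaluations and any number of rounds. On some instance, it finds an $\varepsilon$-solution with probability at most
$$(Q+1)\,2^{\,1-N_0\delta/(15\varepsilon)}.$$
This holds even if every list contains an exact subgradient and all answers are fixed functions of the query point.

**Corollary 1 (Precision Threshold).** Let $n=\min\{m,\varepsilon^{-2}\}$. Let $Q^*$ be the least number of calls that suffices, in every dimension, to find an $\varepsilon$-solution with probability $0.9$.

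1. If $\delta\le c\,\varepsilon/(nL)$, then $Q^*\le\mathrm{poly}(m,1/\varepsilon)$.
2. If $0<\delta<\varepsilon$, then $Q^*+1\ge\frac15\,2^{\,n\delta/(240\varepsilon)}$.
3. If $\delta>\varepsilon$, then $Q^*=\infty$.

The threshold is therefore $\varepsilon/n$, up to logarithmic factors. When $\varepsilon^{-2}\le m\le\mathrm{poly}(1/\varepsilon)$ and $\delta\le\varepsilon/100$, Theorem 2(b) also determines the growth past the threshold: $\log Q^*=\tilde\Theta(1+\delta/\varepsilon^3)$.

The same bounds apply to a single unreliable oracle.

**Corollary 2.** Replace rounds by an oracle that returns one vector, which is honest with conditional probability at least $p$, where $p\le1/2$. If
$$\delta\le c\max\Big\{\varepsilon^3,\ \frac{p\,\varepsilon}{\log^2(1/(p\varepsilon))}\Big\},$$
then $\mathrm{poly}(1/p,1/\varepsilon)$ calls find an $\varepsilon$-solution with probability $0.9$. Parts 2 and 3 of Corollary 1 hold with $m=\lfloor1/p\rfloor$.

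**Remark 1.** Suppose that evaluations carry independent $1$-sub-Gaussian noise, and that honest workers average independent unbiased subgradients lying in $B$. The scalar and Hilbert-space Hoeffding inequalities show that $O(\delta^{-2}\log(mQ))$ samples per answer satisfy Definition 1 throughout $Q$ calls, with probability $0.99$. Our upper bounds thus remain dimension-free in this stochastic setting.

### 5.3. Implementation Details: Time Complexity

Theorem 2(a) needs $O(md)$ arithmetic operations per round, apart from oracle calls. Algorithm 2 relies on a minimax learner for a nonconvex loss, and we do not know a polynomial-time implementation of it.

At a finer precision, still independent of $d$, an efficient algorithm needs no more rounds than the trusted subgradient method, up to a constant. It scores only the components of the candidates along directions seen in earlier rounds.

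**Theorem 4.** If $\delta\le c\,\varepsilon^{10}m^{-5/2}$, a randomized polynomial-time algorithm returns $x\in B$ with $\mathbb EF(x)-F(x^*)\le\varepsilon$. It uses $\lceil16/\varepsilon^2\rceil$ rounds and $m+1$ evaluations per round.

## 6. Discussion

Our results are theoretical, and we report no experiments. The table compares the guarantees, omitting constants and logarithms.

| Method | Tolerated $\delta$ | Total calls | Polynomial time |
|---|---|---|---|
| Values only (Belloni et al.; Risteski & Li) | $\max\{\varepsilon/d,\varepsilon^2/\sqrt d\}$ | $\mathrm{poly}(d,1/\varepsilon)$ | Yes |
| Following every run | $\varepsilon$ | $m^{O(\varepsilon^{-2})}$ | No |
| Theorem 1 | $\varepsilon/m$ | $m^2/\varepsilon^2$ | Not known |
| Theorem 2(a) | $\varepsilon^3$ | $m/\varepsilon^4$ | Yes |
| Theorem 4 | $\varepsilon^{10}/m^{5/2}$ | $m/\varepsilon^2$ | Yes |

In the threshold $\varepsilon/m$, the number of workers takes the place that the dimension has in the classical threshold $\varepsilon/d$. Beyond about $\varepsilon^{-2}$ workers, further liars cost evaluations but no further precision.

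Three gaps remain. The polynomial and superpolynomial regimes are separated by two logarithmic factors. For $m\ll\varepsilon^{-2}$, we do not determine the exact growth rate past the threshold. In that range we also do not know whether the threshold can be reached in polynomial time.

## 7. Conclusion

We determined, up to logarithms, how precise trusted values must be for nonsmooth convex optimization with one honest subgradient per round. The answer does not depend on the dimension. It is attained by ranking suspects on penalized ascent and stopping when no worker can improve the score. The main question left is the computational cost of Theorem 1.

# Appendix

## A. Proofs

### A.1. Preliminaries

If $g$ is honest at $y$, then for all $z$,
$$F(z)\ge F(y)+\langle g,z-y\rangle-\delta\|z-y\|.\tag{1}$$
If also $x\in B$ and $\|x-y\|\le1$, then (1) and the Lipschitz property give
$$F(x)-F(x^*)\le\langle g,x-x^*\rangle+2\|x-y\|+3\delta.\tag{2}$$
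For $x_1=0$ and $x_{t+1}=\Pi_B(x_t-\beta v_t)$, where $\Pi_B$ is the projection onto $B$, expanding $\|x_{t+1}-x^*\|^2$ gives the usual bound
$$\sum_{t=1}^T\langle v_t,x_t-x^*\rangle\le\frac1{2\beta}+\frac\beta2\sum_{t=1}^T\|v_t\|^2.\tag{3}$$

**Lemma 1 (Honest Vectors Survive).** When Climb stops, every honest vector of its last round belongs to $J$.

*Proof.* Let $g$ be honest at $x[u]$. Since $\|x[g]-x[u]\|\le1$, inequality (1) gives
$$F(x[g])-F(x[u])\ge\langle g,\nabla\Psi(g)-\nabla\Psi(u)\rangle-\delta.$$
The number $S$ is the stored score of $u$, including at the start, when $u=0$. The term $\hat F(x)$ cancels between two scores, and the other two evaluations contribute error at most $2\delta$. Hence
$$\begin{aligned}
\mathrm{Score}(g)-S&\ge\langle g,\nabla\Psi(g)-\nabla\Psi(u)\rangle-\langle g,\nabla\Psi(g)\rangle+\Psi(g)+\langle u,\nabla\Psi(u)\rangle-\Psi(u)-3\delta\\
&=D_\Psi(g,u)-3\delta.
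\end{aligned}$$
At termination the left side is at most $\tau(S)$. ∎

We use one published result on online learning.

**Fact (Rakhlin et al., 2015).** Let $\{\ell_a\}$ be losses on $B$ indexed by a compact metric space, with $\ell_a(z)$ jointly continuous. In each of $T$ steps, a learner chooses a distribution $\mu_t$ on $B$ from the past losses, and an adversary then chooses $\ell_t$ from the family. The minimax value of the regret
$$\sum_t\mathbb E_{\mu_t}\ell_t-\min_{z\in B}\sum_t\ell_t(z)$$
is at most $2\sup\mathbb E\max_{z\in B}\sum_t\xi_t\ell_t(z)$. Here the $\xi_t$ are independent uniform signs, and the supremum is over all choices of $\ell_t$ as a function of $\xi_1,\dots,\xi_{t-1}$.

**Lemma 2 (Dimension-free Regret).** For losses
$$\ell(z)=\Big(\min_{j\le m}\big(\langle g_j,z\rangle+a_j\big)\Big)_+,\qquad g_j\in B,\quad|a_j|\le2,$$
some rule for choosing $\mu_t$ has regret at most $C\sqrt{T\log m}\,\log(2T)$ on every sequence.

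The proof combines Gaussian PAC-Bayes smoothing (Langford & Shawe-Taylor, 2002) with chaining (cf. Audibert & Bousquet, 2007).

*Proof.* We bound the expectation in the Fact. Let $W\sim\mathcal N(0,I)$ and $P_vh(z)=\mathbb E\,h(z+\sqrt v\,W)$. Choose $\kappa=C\sqrt{\log m}$ so that $\mathbb E\max_j\langle g_j,W\rangle^2\le\kappa^2$ for all $g_1,\dots,g_m\in B$.

Each loss satisfies $|\ell(z)-\ell(z')|\le\max_j|\langle g_j,z-z'\rangle|$ on $\mathbb R^d$. Therefore $|\ell-P_v\ell|\le\kappa\sqrt v$ everywhere.

Let $v_k=2^{-k}$ and $K=\lceil\log_2T\rceil$. Since $P_vP_v=P_{2v}$,
$$\ell=(\ell-P_{v_K}\ell)+\sum_{k=1}^KP_{v_k}(\ell-P_{v_k}\ell)+P_1(\ell-\ell(0))+\ell(0).$$
We bound the contribution of each term. The first contributes at most $T\kappa\sqrt{v_K}\le\kappa\sqrt T$, and the last contributes $0$.

For a middle term, put $v=v_k$ and $M=\sum_t\xi_t(\ell_t-P_v\ell_t)$. For $z\in B$ we have $\mathrm{KL}(\mathcal N(z,vI)\,\|\,\mathcal N(0,vI))\le1/(2v)$. The Donsker–Varadhan inequality gives, for $\lambda>0$,
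$$\lambda\max_{z\in B}P_vM(z)\le\frac1{2v}+\log\mathbb E_W\,e^{\lambda M(\sqrt vW)}.$$
At each fixed point, $M$ is a sum of martingale differences bounded by $\kappa\sqrt v$. By Jensen's inequality and Hoeffding's lemma, the expectation of the right side is at most $1/(2v)+\lambda^2T\kappa^2v/2$. With $\lambda=1/(\kappa v\sqrt T)$, this term contributes at most $\kappa\sqrt T$.

For the remaining term, put $M=\sum_t\xi_t(\ell_t-\ell_t(0))$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$P_1M(z)\le e^{\|z\|^2/2}\big(\mathbb E_WM(W)^2\big)^{1/2}.$$
Martingale differences are orthogonal, so $\mathbb E_\xi\mathbb E_WM(W)^2\le T\kappa^2$. This term contributes at most $2\kappa\sqrt T$.

The total is at most $(K+3)\kappa\sqrt T$. ∎

### A.2. Convergence guarantees

**Lemma 3 (One Phase).** Let $\alpha$ and $\tau$ be as in Algorithm 2, and suppose $3\delta\le\alpha\varepsilon$. For any distribution $\mu$ on $B$ with mean $\bar x$, $\mathrm{Climb}(\bar x,\Psi_\mu,\tau)$ stops within $O(mL^2)$ rounds. The point $y=\bar x[u]$ lies in $B$, and
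$$\mathbb E_{Z\sim\mu}\Big(\min_{g\in J}\langle g,Z-y\rangle+\frac\varepsilon2\Big)_+\ge\frac\varepsilon{10}.$$

*Proof.* For $g\in B$, let $s_g=\langle g,Z-\bar x\rangle$. This variable has mean zero and lies in $[-2,2]$. On that interval,
$$|\psi'(s)|=\frac{\log(1+|s|/\varepsilon)}{16L}\le\frac1{16},\qquad\psi''(s)=\frac1{16L(\varepsilon+|s|)}.$$
Thus $\nabla\Psi_\mu(g)=\mathbb E[\psi'(s_g)(Z-\bar x)]$ has norm at most $1/8$, and $\Psi_\mu$ is a regularizer. Also
$$y=\mathbb E\big[(1+\psi'(s_u)-\mathbb E\psi'(s_u))\,Z\big].$$
The weights are nonnegative with mean one, so $y\in B$.

*Number of rounds.* Every score is at most $1/8+2\delta\le1$. Each accepted move multiplies $\varepsilon+S$ by more than $1+\alpha$. Hence there are $O(L/\alpha)=O(mL^2)$ rounds.

*The shortlisted vectors agree.* The set $J$ is nonempty by Lemma 1. Define
$$b=\varepsilon+\mathbb E|s_u|,\qquad\Delta=\max_{g\in J}|s_g-s_u|,\qquad\bar\Delta=\mathbb E\Delta.$$
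For every $g\in J$,
$$\langle g,y-\bar x\rangle=\mathbb E[\psi'(s_u)s_g]\le\frac{\mathbb E|s_g|}{16}\le\frac{b+\bar\Delta}{16}.\tag{4}$$
Take an honest $g\in J$. The penalty in the score is nonnegative, so (1) with $z=\bar x$ gives
$$S\le F(y)-F(\bar x)+2\delta\le\langle g,y-\bar x\rangle+3\delta.$$
With (4), this yields $\varepsilon+S\le2(b+\bar\Delta)$. Since $S\ge0$, every $g\in J$ therefore satisfies
$$D_{\Psi_\mu}(g,u)\le\alpha(\varepsilon+S)+3\delta\le2\alpha(\varepsilon+S)\le4\alpha(b+\bar\Delta).$$
Taylor's theorem and the formula for $\psi''$ give
$$D_{\Psi_\mu}(g,u)\ge\frac1{32L}\,\mathbb E\,\frac{|s_g-s_u|^2}{\varepsilon+|s_u|+|s_g-s_u|}.$$
At each $Z$, some $g\in J$ attains $\Delta$. Summing over $J$,
$$\mathbb E\frac{\Delta^2}{\varepsilon+|s_u|+\Delta}\le128\,mL\alpha\,(b+\bar\Delta)=\frac{b+\bar\Delta}{256}.$$
The denominator on the left has mean $b+\bar\Delta$. Cauchy–Schwarz now gives $\bar\Delta^2\le(b+\bar\Delta)^2/256$. Hence $\bar\Delta\le b/15$, and the right side of (4) is also at most $b/15$.

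*The learner is charged.* For every $g\in J$,
$$\langle g,Z-y\rangle=s_g-\langle g,y-\bar x\rangle\ge s_u-\Delta-\frac b{15}.$$
Because $s_u$ has mean zero,
$$\mathbb E\big(s_u+\tfrac\varepsilon2\big)_+\ge\max\big\{\tfrac\varepsilon2,\ \tfrac12\mathbb E|s_u|\big\}\ge\tfrac b4.$$
The expectation in the lemma is thus at least $b/4-2b/15\ge\varepsilon/10$. ∎

**Proof of Theorem 1.** The hypothesis implies $3\delta\le\alpha\varepsilon$, so Lemma 3 applies. Since $y_t\in B$, each $\ell_t$ has the form in Lemma 2, after repeating vectors if $|J_t|<m$.

Suppose that $F(y_t)>F(x^*)+3\varepsilon/4$ for all $t\le T$. By Lemma 1, $J_t$ contains an honest $g$. By (1),
$$\langle g,x^*-y_t\rangle\le-\tfrac{3\varepsilon}4+2\delta\le-\tfrac\varepsilon2.$$
Thus $\ell_t(x^*)=0$, whereas $\mathbb E_{\mu_t}\ell_t\ge\varepsilon/10$. The regret is at least $T\varepsilon/10$. This contradicts Lemma 2 for a suitable $T=O(\varepsilon^{-2}\log^3(m/\varepsilon))$.

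Some $y_t$ therefore has gap at most $3\varepsilon/4$. Selecting by evaluations adds at most $2\delta\le\varepsilon/4$. The number of rounds is $O(mL^2T)$. ∎

**Proof of Theorem 2.** Answers that are valid for $\delta$ are valid for any larger $\delta$. In (a) we may therefore take $\delta=\varepsilon^3/4096$. In (b) we may assume $\delta\ge\varepsilon^3/4096$, since otherwise (a) applies.

Both algorithms run the iteration in (3) and return the average of the $x_t$. At $x_t$ they call Climb with $\Psi(g)=\frac\gamma2\|g\|^2$, $\gamma=\varepsilon/8$ and $\tau\equiv\delta$. Scores are at most $\gamma/2+2\delta$, so each call takes $O(\varepsilon/\delta)=O(\varepsilon^{-2})$ rounds.

Let $u_t$ be the output, and let $g_t$ be the first honest vector of the last round. Lemma 1 gives $\frac\gamma2\|g_t-u_t\|^2\le4\delta$. Together with (2),
$$\|g_t-u_t\|^2\le q:=\frac{64\delta}\varepsilon,\qquad F(x_t)-F(x^*)\le\langle g_t,x_t-x^*\rangle+\frac\varepsilon4+3\delta.\tag{5}$$

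(a) Here $\sqrt q=\varepsilon/8$. Take $v_t=u_t$, $T=\lceil16/\varepsilon^2\rceil$ and $\beta=1/\sqrt T$. By (3), (5) and convexity, the gap is at most
$$\frac1{\sqrt T}+2\sqrt q+\frac\varepsilon4+3\delta\le\varepsilon.$$

(b) Here $q\le0.64$. Take $T=\lceil128/\varepsilon^2\rceil$ and $\beta=1/\sqrt{2T}$. After each call to Climb, toss a coin with heads probability $q$. On tails, set $v_t=u_t$. On heads, guess a uniform index in the last list, let $g$ be that vector, and set $v_t=u_t+(g-u_t)/q$.

Consider an ideal run in which every guess is the index of $g_t$. Conditionally on everything before the toss,
$$\mathbb Ev_t=g_t,\qquad\mathbb E\|v_t\|^2\le\|g_t\|^2+\frac{\|g_t-u_t\|^2}q\le2.$$
By (3) and (5), the expected gap is at most $\sqrt{2/T}+\varepsilon/4+3\delta\le0.405\,\varepsilon$. The gap is nonnegative, so it exceeds $0.9\,\varepsilon$ with probability at most $0.45$. There are more than $4qT$ heads with probability at most $1/4$. With probability at least $0.3$, neither event occurs.

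An ideal trajectory with $k$ heads occurs in the real run with $m^{-k}$ times its ideal probability. A real run therefore has gap at most $0.9\,\varepsilon$ with probability at least $0.3\,m^{-4qT}$, whatever happened before it.

Make $\lceil8m^{4qT}\rceil$ runs and return the output with the smallest evaluation. With probability at least $1-e^{-2.4}>0.9$, its gap is at most $0.9\,\varepsilon+2\delta\le\varepsilon$. Finally, $4qT=O(\delta/\varepsilon^3)$. ∎

### A.3. The lower bound

We hide the true function behind a fixed reference function, as do Singer & Vondrák (2015) and Risteski & Li (2016). The additional requirement here is that one short list must contain a subgradient of every function in the family.

**Proof of Theorem 3.** Let
$$r=\lceil14\varepsilon/\delta\rceil\le15\varepsilon/\delta,\qquad k=\lfloor N_0/r\rfloor,\qquad N=kr.$$
If $k=0$, the claimed bound exceeds $1$, so assume $k\ge1$. We use only the first $N$ coordinates.

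*The functions.* For $y\in\mathbb R^N$, define
$$H(y)=\max_{|I|\le r}\sum_{j\in I}y_j,\qquad A_i(y)=\max_{|I|\le r,\ i\in I}\sum_{j\in I}y_j,\qquad\Lambda(y)=-\frac2k\sum_{j=1}^Ny_j-3.$$
The empty set is allowed in $H$, so $H\ge0$. Let $\theta$ be the set of values of $k$ independent uniform draws from $\{1,\dots,N\}$. Put
$$\phi_\theta=\max\Big\{\max_{i\in\theta}A_i,\ 2H-1,\ \Lambda\Big\},\qquad\phi_0=\max\{H,\ 2H-1,\ \Lambda\},$$
and let $F_\theta(x)=2\varepsilon\,\phi_\theta(\sqrt k\,x)$ and $F_0(x)=2\varepsilon\,\phi_0(\sqrt k\,x)$.

Every affine piece above has gradient norm at most $2\sqrt r$. Thus $F_\theta$ is convex, with Lipschitz constant at most $4\varepsilon\sqrt N\le1$.

At $y=-\mathbf 1_\theta$ we have $A_i=-1$ for $i\in\theta$, $H=0$ and $\Lambda\le-1$. The corresponding $x$ lies in $B$. Hence $\min_BF_\theta\le-2\varepsilon$, while $F_0\ge0$ everywhere.

*The lists reveal nothing.* At each point, return the gradient of an active piece of each of $A_1,\dots,A_N$, $2H-1$ and $\Lambda$, multiplied by $2\varepsilon\sqrt k$. Break ties by a fixed rule, and pad the list with zeros. These $N+2\le m$ vectors do not depend on $\theta$. For every $\theta$, one of them is a subgradient of $F_\theta$.

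*The values reveal almost nothing.* We claim that for every fixed $y$,
$$\Pr_\theta\big[\,|\phi_\theta(y)-\phi_0(y)|>7/r\,\big]\le2^{-k}.\tag{6}$$
Since $A_i\le H$, we have $\phi_\theta\le\phi_0$, with equality if $H\le\max\{2H-1,\Lambda\}$.

Otherwise $\phi_0=H<1$ and $\Lambda<1$. The latter means $\sum_jy_j>-2k$. Splitting the coordinates into $k$ blocks of size $r$ shows that $\sum_j(y_j)_+\le kH<k$. Therefore $\sum_j(-y_j)_+<3k$, and fewer than $N/2$ coordinates lie below $-6/r$.

With probability at least $1-2^{-k}$, the set $\theta$ contains some $i$ with $y_i\ge-6/r$. Take a set $I$ attaining $H$. If $i\notin I$, insert $i$, first removing an index with the smallest entry if $|I|=r$. The removed entry is at most $H/r<1/r$. Thus $A_i\ge H-7/r$, which proves (6).

*Conclusion.* Let an evaluation return $F_0(x)$ whenever $|F_0(x)-F_\theta(x)|\le\delta$, and $F_\theta(x)$ otherwise.

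Fix the algorithm's coins, and run it with the above lists and the values of $F_0$, stopping it if it requests more than $Q$ evaluations. Its evaluation points and its output form at most $Q+1$ points that do not depend on $\theta$. Since $14\varepsilon/r\le\delta$, (6) shows that $|F_\theta-F_0|\le\delta$ at all these points, except with probability $(Q+1)2^{-k}$.

On that event the run on $F_\theta$ is identical. Any output has value at least $-\delta>-\varepsilon$, so it is not an $\varepsilon$-solution. Averaging over the coins yields a fixed $\theta$ with success probability at most $(Q+1)2^{-k}$. Finally, $k\ge N_0\delta/(15\varepsilon)-1$. ∎

**Proof of Corollary 1.** Part 1 follows from Theorem 1 if $n=m$, and from Theorem 2(a) otherwise.

For part 2, take $d\ge m$ in Theorem 3. Then $N_0\ge n/16-2$, so $0.9\le(Q^*+1)\,2^{\,2-n\delta/(240\varepsilon)}$.

For part 3, consider $F_\pm(x)=|x_1\mp a|$ with $a=\min\{\delta,1\}>\varepsilon$. The value $|x_1|$ and the list $\{e_1,-e_1\}$ are valid answers for both functions. They have no common $\varepsilon$-solution. ∎

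**Proof of Corollary 2.** Simulate a round by $m=\lceil Cp^{-1}\log(1/(p\varepsilon))\rceil$ calls at the same point. The resulting list has no honest vector with conditional probability at most $(p\varepsilon)^C$. Theorems 1 and 2(a) use a number of rounds bounded by a fixed polynomial in $m/\varepsilon$. For large $C$, a union bound shows that all these lists are valid with probability at least $0.9$. For small $c$, the hypothesis on $\delta$ implies that of one of the two theorems.

For the lower bounds, let $m=\lfloor1/p\rfloor$ and return a uniformly random member of the lists constructed above. It is honest with probability at least $p$, and an algorithm that receives the whole list can simulate this oracle. ∎

### A.4. An efficient algorithm with $O(\varepsilon^{-2})$ rounds

We use the observation that a convex function is nearly linear around a random point, as in Lee et al. (2018). We apply it only within the span of earlier messages, whose dimension does not depend on $d$.

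**Proof of Theorem 4.** Set
$$T=\lceil16/\varepsilon^2\rceil,\qquad N=mT,\qquad\rho=\frac\varepsilon{20\sqrt N},\qquad\gamma=\frac{\rho\,\varepsilon^2}{256N^2}.$$
For small $c$, the hypothesis gives $\delta\le\gamma\varepsilon^2/1024$.

Let $V_t$ be the span of all vectors received before round $t$. Let $P_t$ be the projection onto $V_t$, and let $(e_i)$ be an orthonormal basis of $V_t$. Start at $x_1=0$. In step $t$:

1. Run a round at $y_t=x_t+\sum_i\zeta_ie_i$, with the $\zeta_i$ independent and uniform on $[-\rho,\rho]$.
2. Project the received vectors onto $V_t$. Let $v_t$ be the projection with the highest score, using the anchor $y_t$ and $\Psi=\frac\gamma2\|\cdot\|^2$.
3. Set $x_{t+1}=\Pi_B(x_t-v_t/\sqrt T)$.

Return the average of the $x_t$. Note that $x_t\in V_t$, $\dim V_t\le N$ and $\|y_t-x_t\|\le\varepsilon/20$.

*The score recovers the projected subgradient.* Let $g_t$ be honest at $y_t$, and choose $g^\circ\in\partial F(y_t)$ within $\delta$ of it. The remainder
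$$R(w)=F(y_t+w)-F(y_t)-\langle g^\circ,w\rangle$$
is convex and nonnegative. With $a=\gamma\sqrt N$, the ball of radius $\gamma$ in $V_t$ lies in the convex hull of $0$ and the points $\pm ae_i$. On that ball, therefore,
$$R\le M:=\sum_i\big(F(y_t+ae_i)+F(y_t-ae_i)-2F(y_t)\big).$$
For a convex $1$-Lipschitz function on $\mathbb R$, the second difference with step $a$ is nonnegative and has integral at most $2a^2$. Integrating the $i$th term over $\zeta_i$ gives $\mathbb EM\le Na^2/\rho=N^2\gamma^2/\rho$.

For $v\in V_t\cap B$, the score equals
$$-\tfrac\gamma2\|v-P_tg_t\|^2+R(\gamma v),$$
up to a term independent of $v$ and an error of at most $2\delta$. Since $P_tg_t$ is one of the candidates, $\frac\gamma2\|v_t-P_tg_t\|^2\le M+4\delta$. Hence
$$\mathbb E\|v_t-P_tg_t\|^2\le\frac{2N^2\gamma}\rho+\frac{8\delta}\gamma\le\frac{\varepsilon^2}{64}.$$

*The ignored components cost little.* The vectors $w_t=g_t-P_tg_t$ lie in $V_{t+1}\cap V_t^\perp$. They are mutually orthogonal, have norm at most $1$, and satisfy $\langle w_t,x_t\rangle=0$. Thus
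$$\sum_t\langle w_t,x_t-x^*\rangle\le\Big\|\sum_tw_t\Big\|\le\sqrt T.$$

Write $g_t=v_t+(P_tg_t-v_t)+w_t$. By (2), (3) and convexity, the expected gap is at most
$$\frac1{\sqrt T}+\frac\varepsilon4+\frac1{\sqrt T}+\frac\varepsilon{10}+3\delta\le\varepsilon.\qquad∎$$
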